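# Propositional Plausible Reasoning over Unbounded Time Is Decidable up to Any Relative Tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies necessity, possibility, default and likelihood rules that govern finitely many propositional fluents at every time step. Such a theory has infinitely many instances, and testing its consistency exactly is at least as hard as the Positivity problem for linear recurrences. An arbitrarily small relative tolerance in the error bounds removes this obstacle. For any rational $\kappa>1$, an algorithm either proves the theory inconsistent or proves it consistent once the odds of each error bound are multiplied by $\kappa$. Here consistent means that every finite set of instances has a probability model. The tight error of a single default conclusion can be approximated with the same tolerance, however rare its antecedent. The proof rests on a structure theorem: after relaxation, a process satisfying the numerical rules can be replaced by one whose probabilities are eventually exponential polynomials with positive bases along residue classes of time. No bound on running time is obtained.

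## 1 INTRODUCTION

Plausible conclusions are approximate, and their errors grow as inferences are chained. Buntine (1991), building on Adams (1966, 1975), therefore attached error bounds to defaults and likelihoods in a logic $DP$. He gave consistency and consequence tests for finitely many defaults, and separate tests for finitely many likelihoods. He also asked when an approximate system gains anything over a full probabilistic analysis. For finite theories the gain can only be one of cost or convenience, because linear programming gives exact answers (Nilsson, 1986).

Long chains arise most naturally in reasoning about time, as in the Yale shooting problem (Hanks and McDermott, 1987). A persistence rule holds at every step, and instances arbitrarily far in the future can constrain present belief. Linear programming will eventually find any contradiction. It gives no way to tell that none will be found, or that an error bound is close to its limit. This paper supplies such a stopping rule, for all four operators together, at the price of an arbitrarily small relative change in the numbers.

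The closest earlier work is in verification. Deciding whether a Markov chain always respects a probability bound is Positivity-hard (Akshay et al., 2015), and Agrawal et al. (2015) verify single chains up to additive error. For a Markov decision process whose distribution must stay in a closed polytope, Akshay et al. (2018) decide whether *some* initial distribution is safe. Akshay et al. (2023) treat a given initial distribution by searching for certificates of a fixed form, which need not exist. Termination of linear constraint loops over the reals was recently shown decidable (arXiv:2612.11770), again with no initial state prescribed. The algorithm here allows initial conditions and always halts.

Its two-sided guarantee has the form used by Gao et al. (2012), but the tolerance is relative. This matters because an additive tolerance makes every default with a sufficiently rare antecedent vacuous.

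Two ingredients have recognisable sources. Positive eigenvalues and geometric sequences are used as witnesses of infinite behaviour by Tiwari (2004) and Leike and Heizmann (2018). Treating successively rarer events in layers goes back to Adams and to the theory of coherent conditional probability (Coletti and Scozzafava, 2002). The main new step is to show that such witnesses can be reached from the given initial beliefs.

Section 2 introduces the notation. Section 3 gives the semantics, the theorems and their proofs. Section 4 illustrates the role of the tolerance, and Section 5 discusses the results.

## 2 NOTATION

There are finitely many fluents. Each has one atom for every time $t=0,1,2,\dots$, such as $Alive(t)$. A proposition is a Boolean combination of atoms, and $A^{+t}$ is $A$ with all its times increased by $t$. A sentence has one of four forms, where $\epsilon,\beta\in(0,1)$ are rational.

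$\Box A$: $A$ is certain.

$\Diamond A$: $A$ is possible.

$A\Rightarrow_\epsilon B$: given $A$, $B$ holds by default, with error at most $\epsilon$.

$A\approx\!\succ_\beta B$: given $A$, $B$ has likelihood at least $\beta$.

A *schema* is a sentence that stands for all its shifts by $t\ge0$. A *theory* $\Gamma$ consists of finitely many single sentences and finitely many schemas. Its *instances* are the single sentences and the shifts of the schemas.

## 3 THEORY

### 3.1 SEMANTICS

**Definition 1** *A distribution $Pr$ satisfies $\Box A$ if $Pr(A)=1$, and $\Diamond A$ if $Pr(A)>0$. It satisfies $A\Rightarrow_\epsilon B$ if $Pr(A\wedge\neg B)\le\epsilon Pr(A)$. The sentence $A\approx\!\succ_\beta B$ means $A\Rightarrow_{1-\beta}B$.*

**Definition 2** *A theory is consistent if every finite set of its instances is satisfied by some distribution. A sentence is a consequence if it follows from finitely many instances.*

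So a consistent theory is one that is consistent in $DP$ at every finite horizon. If $\Diamond$ does not occur, compactness then gives one distribution on infinite histories that satisfies all instances.

For $\kappa>0$, the theory $\Gamma^\kappa$ is obtained by multiplying the odds $\epsilon/(1-\epsilon)$ of every error bound by $\kappa$. When $\kappa>1$, an error $\epsilon$ becomes at most $\kappa\epsilon$, and a likelihood $\beta$ stays at least $\beta/\kappa$. Necessities and possibilities are unchanged.

Given propositions $C$ and $B$, the *tight error* $f(\kappa)$ is the infimum of the $u\in(0,1]$ for which $C\Rightarrow_uB$ is a consequence of $\Gamma^\kappa$. The value $u=1$ is always allowed. The function $f$ is nondecreasing. If all error bounds in $\Gamma$ equal one $\epsilon$, then $f$ is the best error propagation function, written in terms of odds.

**Definition 3** *A sequence $(x_t)$ of numbers or vectors is tame if there are $s$ and $L\ge1$ such that, for each $0\le j<L$, the sequence $k\mapsto x_{s+j+kL}$ is a finite sum of terms $k^i\rho^kv$ with $\rho>0$.*

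### 3.2 THEOREMS

**Theorem 1** *There is an algorithm that, given a theory $\Gamma$ and a rational $\kappa>1$, always halts with a true statement of one of the forms "$\Gamma$ is inconsistent" and "$\Gamma^\kappa$ is consistent".*

**Theorem 2** *There are algorithms for the following tasks, given $\Gamma$, $C$ and $B$.*

1. *For rationals $\kappa>1$ and $\gamma>0$, find a rational $u\le f(\kappa)+\gamma$ and finitely many instances of $\Gamma$ that entail $C\Rightarrow_uB$.*
2. *For a rational $\kappa>0$ at which $f$ is continuous, compute $f(\kappa)$ to any requested precision.*

The bound in part 1 is sound for the original theory. Only the guarantee that it is nearly tight refers to the relaxed one.

**Theorem 3** *Let $\Gamma$ have no possibility schemas and be written with times $0,\dots,h$, where $h\ge1$. Let $Pr$ be a distribution on infinite histories that satisfies all its instances, and let $\kappa>1$. Then some distribution $Pr'$ satisfies all instances of $\Gamma^\kappa$, agrees with $Pr$ on times $0,\dots,h$, and makes $t\mapsto Pr'(A^{+t})$ tame for every proposition $A$ about those times.*

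The rest of this section proves the three theorems. It uses linear programming duality over ordered fields, the Lagrange multiplier theorem under Slater's condition, and the decidability of the first-order theory of the real field (Tarski, 1951).

### 3.3 FLOWS

A *system* $\Sigma$ has, at each time $t$, finite sets of states $Q_t$, edges $E_t$ and rules. These data are eventually periodic in $t$, and the system is *homogeneous* if they are constant. An edge has a tail in $Q_t\cup\{*\}$ and a head in $Q_{t+1}\cup\{*\}$, where $*$ is an unrestricted source and sink. A rule is a triple $(F,G,r)$ with $F,G\subseteq E_t$ and $r>0$.

For $v\in\mathbb R^{E_t}$, write $v(F)=\sum_{e\in F}v(e)$, and let $|v|$ be the $\ell^1$ norm. The vectors $\mathrm{Out}\,v$ and $\mathrm{In}\,v$ sum $v$ over the edges leaving and entering each state. Call $v$ *$\kappa$-valid* if
$$v\ge0\quad\text{and}\quad v(F)\le\kappa r\,v(G)\ \text{ for every rule.}$$

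A *signed run* is a sequence with $\mathrm{In}\,x_t=\mathrm{Out}\,x_{t+1}$. It is a *$\kappa$-run* if every term is $\kappa$-valid. Its *mass* is $m_t(x)=\mathrm{Out}\,x_t$, and its *start* is $m_0(x)$. Runs are infinite unless a length is given. The *rate* of a run is $\limsup|x_t|^{1/t}$.

A theory written with times $0,\dots,h$, where $h\ge1$, gives a system $\Sigma_\Gamma$. Its edges at time $t$ are the truth assignments to times $t,\dots,t+h$. The tail and head of an edge are its restrictions to the first and last $h$ times. A default instance gives the rule $(A\wedge\neg B,\ A\wedge B,\ \epsilon/(1-\epsilon))$, and $\Box A$ gives $(\neg A,\emptyset,1)$. The rules are the same at all times $t\ge1$. Possibilities are set aside until Section 3.6.

The marginals of a model of $\Gamma^\kappa$ form a $\kappa$-run of total mass one. Conversely, any such run gives a model, namely the Markov chain that leaves each state in proportion to $x_t$. The same holds at finite horizons.

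Two operations on systems will be used.

*Blocking.* In the periodic part, $L$ consecutive steps can be treated as one, where $L$ is a multiple of the period. The new edges are the paths through these steps that are joined at states, and begin and end either at $*$ or at a state on the boundary of the block. A rule counts a path according to its edge, if any, at the rule's time. Nonnegative flows decompose into such paths, so the result is a homogeneous system with corresponding runs.

*Deleting.* For sets $D_t\subseteq E_t$, the system $\Sigma/D$ deletes these edges, merges their endpoints with $*$, and drops every rule whose $G$ meets $D_t$. Every $\kappa$-run of $\Sigma$ restricts to a $\kappa$-run of $\Sigma/D$.

Two nonnegative vectors are *$\theta$-close* if each is at most $\theta$ times the other. A vector $\theta$-close to a $\kappa$-valid one is $\kappa\theta^2$-valid.

**Lemma 4** *If $m'$ is $\theta$-close to the start of a $\kappa$-run $x$, then some $\kappa\theta^2$-run starts from $m'$ and is termwise $\theta$-close to $x$. For a finite run, the final inflow can be changed in the same way.*

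**Proof.** Put $m'_0=m'$. Inductively, multiply $x_t$ on the edges leaving $q$ by $m'_t(q)/m_t(q)$, and let $m'_{t+1}$ be the resulting inflow. Use the factor one at $*$ and at states of mass zero. All factors stay in $[1/\theta,\theta]$. Reverse time for the second statement. ∎

The lemma allows one run to be *grafted* onto another at time $s$, provided the start of the guest is supported within the mass of the host. Divert a small multiple of that start to the guest, and continue the host from what remains. The past is unchanged, and $\kappa$ increases arbitrarily little.

In a homogeneous system, a *$\rho$-flow* is a vector with $\mathrm{In}\,v=\rho\,\mathrm{Out}\,v$. It gives the signed run $\rho^tv$. A set $D$ of edges is *closed* if every state entered by an edge of $D$ is also left by one.

**Lemma 5** *Let $D$ be closed in a homogeneous system.*

1. *For $\rho>0$ with $\rho\ne1$, a $\rho$-flow $v$ of $\Sigma/D$ extends to a $\rho$-flow of $\Sigma$. The extension has norm $O(|v|/|1-\rho|)$ as $\rho\to1$.*
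2. *A signed run of $\Sigma/D$ that is polynomial on residue classes extends to a tame signed run of $\Sigma$ with polynomial growth.*
3. *For $\lambda'>\lambda$ there is $\tau>0$ with the following property. Let $u$ be $\lambda$-valid, with support $D$ and entries at least $a$ there. Let $w$ be $\lambda$-valid in $\Sigma/D$, with arbitrary entries on $D$ and $|w|\le\tau a$. Then $u+w$ is $\lambda'$-valid and is at least $u/2$ on $D$.*

**Proof.** For each state touched by $D$, choose an edge of $D$ leaving it. On these edges $\mathrm{Out}$ is the identity, and $\mathrm{In}$ is the matrix $P$ of a partial function. The powers of $P$ are eventually periodic. So its eigenvalues are zero or roots of unity, and the eigenvalue one, if present, is semisimple.

An imbalance $b_t$ at the merged states is cancelled by solving $c_{t+1}-Pc_t=b_t$ on the chosen edges. For $b_t=\rho^tb$, take $c_t=\rho^t(\rho I-P)^{-1}b$. This proves part 1. For part 2, solve from $c_0=0$. The solution has a rational generating function with poles only at roots of unity.

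For part 3, a rule whose $G$ meets $D$ has surplus at least $(\lambda'-\lambda)ra$ at $u$, which absorbs $w$. If $G$ misses $D$, then so does $F$, because $u$ is valid. Such a rule involves only $w$. ∎

### 3.4 GROWTH RATES

Throughout this subsection $x$ is a $\kappa$-run of a homogeneous system, with masses $m_t$. The three lemmas find simple runs that match its geometric, polynomial and slowly decaying parts.

**Lemma 6** *If $x$ has rate $\rho\in(0,\infty)$, there is a nonzero $\kappa$-valid $\rho$-flow. If also $\rho\ne1$ and $\kappa'>\kappa$, there is a nonzero $\kappa'$-valid $\sigma$-flow for every $\sigma$ sufficiently near $\rho$.*

**Proof.** Suppose there is no such $\rho$-flow. Separate zero from the compact convex set of vectors $(\rho\,\mathrm{Out}-\mathrm{In})v$ with $v$ valid and $|v|=1$. This gives $\phi$ such that $\phi\cdot(\sigma\,\mathrm{Out}-\mathrm{In})v\ge|v|$ for all valid $v$ and all $\sigma$ near $\rho$. Hence
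$$\sigma^{-t}\phi\cdot m_t-\sigma^{-t-1}\phi\cdot m_{t+1}\ge\sigma^{-t-1}|x_t|.$$
For $\sigma>\rho$, the sequence $\sigma^{-t}\phi\cdot m_t$ decreases to zero, so $\phi\cdot m_t\ge0$. For $\sigma<\rho$, summation now gives $\sum\sigma^{-t}|x_t|<\infty$. This contradicts the rate.

The support of the resulting flow $v$ is closed. Choose edges in it as in Lemma 5, and subtract $(\sigma I-P)^{-1}(\sigma\,\mathrm{Out}-\mathrm{In})v$ on them. This gives a $\sigma$-flow. If $\rho\neq1$, the correction tends to zero as $\sigma\to\rho$. ∎

**Lemma 7** *Suppose $x$ has rate at most one, and there is no nonzero $\kappa$-valid $\sigma$-flow for $\sigma$ in some interval $(1,\sigma_0)$. For each $L$ there are finitely many signed runs $p^i$, polynomial on residue classes modulo $L$ and $\kappa$-valid for large $t$, such that*
$$\sum_kz^kx_{kL+j}=\sum_i\alpha_i(z)\sum_kz^kp^i_{kL+j}+O(1)\qquad(z\uparrow1,\ 0\le j<L).\tag{1}$$
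*The weights $\alpha_i(z)$ are nonnegative and sum to one.*

**Proof.** Let $W(z)$ be the polyhedron of tuples $(w_0,\dots,w_{L-1})$ of valid vectors with
$$\mathrm{Out}\,w_{j+1}=\mathrm{In}\,w_j\quad(j<L-1),\qquad \mathrm{Out}\,w_0=z\,\mathrm{In}\,w_{L-1}+m_0.$$
The left sides of (1) form a point of $W(z)$. A nonzero recession direction would give the valid $z^{-1/L}$-flow $\sum_jz^{j/L}w_j$. So $W(z)$ is bounded for $z$ just below one.

Each nonsingular square subsystem of the constraints has a solution rational in $z$, whose feasibility is constant just below one. There $W(z)$ is therefore the convex hull of finitely many rational functions $w^i(z)$. Define $p^i_{kL+j}$ as the coefficient of $z^k$ in the principal part of $w^i_j$ at one. This is a polynomial in $k$, and (1) follows.

Each conservation defect of $p^i$ is a polynomial sequence whose generating function has no pole at one, so it vanishes. A linear form that is nonnegative on $w^i_j(z)$ gives on $p^i_{kL+j}$ either zero or a polynomial with positive leading coefficient. Thus $p^i$ is eventually valid. ∎

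**Lemma 8** *Suppose $\sum|x_t|<\infty$. There is a vector $w(z)$ of rational functions, bounded near one, that is a $\kappa$-valid $(1/z)$-flow for all $z$ just above one. For each edge $e$:*

1. *if $w_e$ vanishes to order $\omega<\infty$ at one, then $\sum_tt^\omega x_t(e)<\infty$;*
2. *if $w_e$ is identically zero, then $x_t(e)$ decays exponentially.*

**Proof.** Order the field $\mathbb R(z)$ by sign just above one. Write validity as finitely many inequalities $a_j\cdot v\ge0$. Over this field, maximise $v(e)$ subject to validity, $(\mathrm{Out}-z\,\mathrm{In})v=0$ and $v(E)\le1$. Call the maximum $c_e$, and let $w$ be the sum of one maximiser for each edge. Then $c_e\le w_e\le|E|c_e$, so $c_e$ has the same order $\omega\le\infty$ as $w_e$.

Fix $e$. Duality gives $\mu_j\ge0$ and $\phi$ over $\mathbb R(z)$ such that, identically in $v$,
$$v(e)+\sum_j\mu_j\,a_j\cdot v=c_e\,v(E)+\phi\cdot(\mathrm{Out}-z\,\mathrm{In})v.$$
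Substitute $X(z)=\sum z^tx_t$, which satisfies $(\mathrm{Out}-z\,\mathrm{In})X=m_0$ for $|z|<1$. The result has the form
$$\sum_j(z-1)^{d_j}b_j(z)S_j(z)=c_e(z)\sum_tz^t|x_t|+R(z).\tag{2}$$
Here $d_j\in\mathbb Z$, the functions $R$ and $b_j$ are rational, and $0<b_j(1)<\infty$. Every $S_j$ has nonnegative summable coefficients. One term on the left is $X_e$ itself, with exponent zero.

For such a series, write $S(z)=S(1)+(z-1)\tilde S(z)$. The coefficients of $\tilde S$ are the tail sums of those of $S$. Its $i$-fold iterate has summable coefficients exactly when the coefficients of $S$ have a finite $i$th moment.

Suppose $d=\min_jd_j<\omega$. Dividing (2) by $(z-1)^d$ gives
$$\sum_{d_j=d}b_j(1)S_j(z)=R_1(z)+O(1-z)\qquad(z\uparrow1),$$
with $R_1$ rational. The left side is bounded, so $R_1$ is regular at one. Hence
$$\sum_{d_j=d}b_j(1)\bigl(S_j(1)-S_j(z)\bigr)=O(1-z).$$
All these terms are nonnegative. So each corresponding $\tilde S_j$ is bounded as $z\uparrow1$ and has summable coefficients. Replace these $S_j$ by $S_j(1)+(z-1)\tilde S_j$, and move the rational terms into $R$. This restores (2) with $d$ increased by one.

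If $\omega$ is finite, repeat until $d=\omega$. The series $X_e$ has then been replaced $\omega$ times, which proves part 1.

If $c_e=0$, repeat until all exponents are equal. After clearing denominators, $\sum b_jS_j$ is a polynomial, and the $b_j$ are polynomials of degree at most some $n\ge1$ with $b_j(1)>0$. Let $T_t$ be the total of all coefficients of the $S_j$ of order at least $t$. For large $t$, summing the coefficients of the identity from order $t$ onwards gives $T_t\le K(T_{t-n}-T_t)$ for a constant $K$. So $T_t$ decays exponentially, and hence so does $x_t(e)$. ∎

### 3.5 TAME RUNS

**Lemma 9** *In a homogeneous system, let $x$ be a $\kappa$-run of finite rate whose masses $m_0$ and $m_1$ are positive at every state. For every $\kappa'>\kappa$, some tame $\kappa'$-run starts from $m_0$.*

**Proof.** Assume $Q\ne\emptyset$, since otherwise the zero run suffices. It is enough to show that $m_0$ is a limit of starts of tame $\kappa'$-runs. By Lemma 4, the same conclusion then holds throughout a neighbourhood of $m_0$. These starts form a convex set, and a convex set contains the interior of its closure.

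*Step 1: a lower bound on the masses.* For small $\rho>0$, put $\tilde x_0=x_0$, and use Lemma 4 to obtain $(\tilde x_t)_{t\ge1}$ starting from $m_1-\rho m_0$. Then $\sum_{j\le t}\rho^j\tilde x_{t-j}$ is a run from $m_0$, because the mass removed from each copy starts the next. Its mass at time $t$ is at least $\rho^tm_0$. Replace $x$ by this run, increasing $\kappa$ slightly. Fix $\kappa<\kappa_1<\lambda<\kappa'$.

*Step 2: layers.* Build up a closed set $D$, initially empty. Each *layer* is a $\kappa_1$-run of the current $\Sigma/D$ with constant support, and this support is then added to $D$. A state belongs to the first layer that touches it. Call the restriction of $x$ to the current $\Sigma/D$ the *residual*. There are four phases.

(a) *Growing layers.* Continue while the residual has rate above one, or $\Sigma/D$ has nonzero $\kappa$-valid $\sigma$-flows for $\sigma>1$ arbitrarily near one. Each time, add a nonzero geometric layer. Choose its ratio above both one and the residual rate, and below the ratios of earlier layers. Lemma 6 provides this layer when the residual rate exceeds one.

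(b) *The polynomial layer.* Apply Lemma 7 to the residual, with $L=|Q|!$. For large $t_0$, take the layer
$$p_t=\sum_i\sum_{j<L}p^i_{t+t_0+j}.$$
On its support, $p_t(e)$ has exact order $(t+1)^{k(e)}$ for an integer $k(e)\ge0$. For a state of this layer, let $k(q)$ be the largest degree of an outgoing edge. By conservation it is also the largest degree of an incoming edge. Equation (1) gives
$$\sum_{t\le T}m_t(q)=O(T^{k(q)+1}),\tag{3}$$
and shows that the new residual is summable.

(c) *The slow layer.* Take $z^{-t}w(z)$ from Lemma 8, where $z>1$ is a parameter near one. For a state of this layer, let $\omega(q)$ be the least order of $w_e$ over its outgoing edges. Then
$$\sum_tt^{\omega(q)}m_t(q)<\infty.\tag{4}$$
The new residual has rate below one.

(d) *Decaying layers.* While a state remains, the residual rate is positive by Step 1. Use Lemma 6 to add a geometric layer. Choose its ratio above that rate, and below both one and the earlier ratios of this phase.

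The layers in (b) and (c) may be empty. Every state now belongs to a layer.

*Step 3: comparison runs.* Extend the layers to $\Sigma$ by Lemma 5. Multiply the slow layer by $z-1$, so that its extension is bounded uniformly in $t$ and $z$. Take $z$ close enough to one that $1/z$ exceeds the ratios in (d).

Each extended layer is at most a constant times the smallest positive entry of the preceding layers. By Lemma 5(3), the layers can therefore be added in order with small positive coefficients, keeping the validity constant below $\lambda$. This gives three kinds of tame run:

- $u^{\rm gr}$, from phase (a);
- $u^z$, from phases (a) to (c), with coefficients independent of $z$ and uniformly bounded start;
- $u^{\rm all}$, from all phases with one fixed $z$, which has positive mass at every state.

Each of these is at least a constant multiple of each of its layers, on that layer's support. For the slow layer this includes the factor $z-1$.

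*Step 4: separation.* Take $\theta>1$ with $\lambda\theta^4<\kappa'$. Let $\mathcal T$ be the convex cone of vectors $\theta$-close to starts of tame $\lambda$-runs. Let $\mathcal V_n$ consist of the vectors from which $\mathcal T$ can be reached in $n$ steps that are $\lambda\theta^2$-valid. These cones increase with $n$ by Lemma 4, so their union $\mathcal V$ is convex.

By the second part of Lemma 4, each point of $\mathcal V$ is $\theta$-close to the start of a tame $\kappa'$-run. Since $\theta$ can be arbitrarily near one, it suffices to prove $m_0\in\overline{\mathcal V}$.

Suppose not. Then some $\phi_0$ is nonnegative on $\mathcal V$ and has $\phi_0\cdot m_0<0$. If $v$ is $\lambda\theta^2$-valid and $\mathrm{In}\,v\in\mathcal V$, then $\mathrm{Out}\,v\in\mathcal V$. Also $\mathrm{In}\,u_0^{\rm all}$ is interior to $\mathcal V$. The multiplier theorem therefore gives, successively, vectors $\phi_t$ that are nonnegative on $\mathcal V$ and satisfy
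$$\phi_t\cdot\mathrm{Out}\,v\ge\phi_{t+1}\cdot\mathrm{In}\,v\quad\text{for all $\lambda\theta^2$-valid }v.$$
In particular,
$$\phi_t\cdot m_t\le\phi_0\cdot m_0<0\quad\text{for all }t.\tag{5}$$

Put $\phi_t(*)=0$, $g_t(e)=\phi_t(\text{tail }e)-\phi_{t+1}(\text{head }e)$ and $\eta=1-1/\theta$. Let $u$ be a tame $\lambda$-run. Multiplying coordinates by any choice of factors $1\pm\eta$ leaves $u_t$ $\lambda\theta^2$-valid and leaves $m_t(u)$ in $\mathcal T$. Choose the signs against $g_t$ and $\phi_T$, and sum over time. This gives
$$\sum_q|\phi_T(q)|\,m_T(u)(q)+\sum_{t<T}\sum_e|g_t(e)|\,u_t(e)\le\eta^{-1}\phi_0\cdot m_0(u).\tag{6}$$

*Step 5: the contribution of each state to (5).* If $q$ belongs to a geometric layer of ratio $\rho$, then (6) for $u^{\rm all}$ gives $\phi_t(q)=O(\rho^{-t})$. The mass $m_t(q)$ has smaller rate, so $\phi_t(q)m_t(q)\to0$.

If $q$ belongs to the slow layer, apply (6) to $u^z$ with $z=1+1/T$. This gives $\phi_T(q)=O(T^{1+\omega(q)})$. By (4), $\sum_{t\ge1}|\phi_t(q)|m_t(q)/t<\infty$. So $|\phi_t(q)|m_t(q)$ has Cesàro mean zero.

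Let $q$ belong to the polynomial layer, and put $k=k(q)$. By (6), $\phi_t(q)=O(t^{-k})$, and $\sum_tt^{k(e)}|g_t(e)|<\infty$ for every edge of this layer. Fix an outgoing edge of largest degree at each state of the layer, and follow these edges from $q$. All have degree at least $k$. The path either enters a cycle, whose length divides $L$, or reaches $*$ or a growing layer, where $\phi_t$ is exponentially small. In both cases, telescoping $g$ along the path gives
$$\sum_tt^k|\phi_{t+L}(q)-\phi_t(q)|<\infty.$$
Along multiples of $L$, therefore, $\phi_t(q)=\psi(q)+o(t^{-k})$ for some number $\psi(q)$, and $\psi(q)=0$ if $k>0$. Summing (3) over dyadic intervals shows that $|\phi_t(q)-\psi(q)|m_t(q)$ has Cesàro mean zero along these times.

Set $\psi=0$ on all other states. Cesàro convergence implies Abel convergence, so (5) yields
$$\limsup_{z\uparrow1}\,(1-z)\sum_nz^n\,\psi\cdot m_{nL}<0.\tag{7}$$

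*Step 6: the contradiction.* The vector $\psi$ is supported on states of degree zero. So $c_i=\psi\cdot m_{nL}(p^i)$ does not depend on $n$.

Extend $p^i$ to a signed run $\hat p^i$ of $\Sigma$ by Lemma 5(2). The estimates of Step 5 give $\phi_{nL}\cdot m_{nL}(\hat p^i)\to c_i$. For any $M>0$, Lemma 5(3) shows that $u^{\rm gr}+M\hat p^i$ is a tame $\lambda$-run from some time on. Its masses then lie in $\mathcal T$, where $\phi_t$ is nonnegative. Since $\phi_t\cdot m_t(u^{\rm gr})$ is nonincreasing,
$$0\le\phi_0\cdot m_0(u^{\rm gr})+Mc_i.$$
As $M$ is arbitrary, $c_i\ge0$. By (1), the expression in (7) equals $\sum_i\alpha_i(z)c_i+o(1)$, a contradiction. ∎

**Lemma 10** *In any system, let $x$ be a $\kappa$-run of finite rate. For every $n$ and every $\kappa'>\kappa$, some tame $\kappa'$-run agrees with $x$ before time $n$.*

**Proof.** Call a run admissible if it has finite rate, agrees with $x$ before $n$, and is a $\lambda$-run for some $\lambda<\kappa'$. Admissible runs form a convex set. Let $S_t$ contain the states that have positive mass at time $t$ in some admissible run.

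Choose $n\le s<s'$ in the periodic part, congruent modulo the period, with $S_s=S_{s'}$. By averaging, one admissible run has full support $S_s$ at both times. The tail from $s$ of any admissible run can be grafted onto it at $s'$, and conversely. Hence $S_{s+k}=S_{s'+k}$ for all $k\ge0$.

Block $s'-s$ steps from time $s$, keeping only the paths whose ends lie in $S_s\cup\{*\}$. The averaged run satisfies the hypotheses of Lemma 9 in this system. Replace its tail by the tame run that lemma supplies. ∎

**Proof of Theorem 3.** The marginals of $Pr$ form a bounded $1$-run of $\Sigma_\Gamma$. Apply Lemma 10 with $n=1$, and let $Pr'$ be the associated Markov chain. ∎

### 3.6 THE CONSISTENCY ALGORITHM

An event can be possible at every finite horizon and yet have probability zero in every infinite run, as Section 4.2 shows. A single tame run is therefore not always enough to certify consistency. Several will be stacked, each describing events much rarer than those of the one before.

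**Lemma 11** *Suppose a system has arbitrarily long finite $\kappa$-runs that are nonzero at a fixed time $t_0$. Then it has a nonzero tame $\kappa'$-run for every $\kappa'>\kappa$.*

**Proof.** Block one period, beginning at a time $s>t_0$ in the periodic part. Let $Q$ be the resulting state set, and put $N=|Q|+1$.

Suppose first that some blocked $\kappa$-run $y_0,\dots,y_N$ has start zero and $y_0\ne0$. The partial sums $v_j=y_0+\dots+y_j$ also form a $\kappa$-run with start zero. The supports of $\mathrm{In}\,v_j$ increase, so they agree at $j=k-1$ and $j=k$ for some $1\le k\le N$.

For large $\rho$, Lemma 4 changes $v_0,\dots,v_{k-1}$ into a $\kappa'$-run $\tilde v_0,\dots,\tilde v_{k-1}$ with start zero and final inflow $\mathrm{In}\,v_{k-1}-\rho^{-1}\mathrm{In}\,v_k$. Put $\tilde v_k=v_k$, and set both sequences to zero outside $0,\dots,k$. Then
$$x_t=v_t+\sum_{j\ge1}\rho^j\tilde v_{t-j}$$
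is a run, because the mass left by each copy exactly fills the deficit of the next. It is nonzero, and it is geometric for $t>k$. Precede it by zero flow before time $s$.

Otherwise, consider the polyhedral cone of first terms of blocked $\kappa$-runs of length $N+1$. On this cone $\mathrm{Out}\,v=0$ implies $v=0$, so $|v|\le K|\mathrm{Out}\,v|$ for some $K$. Normalise the given runs to have total flow one before time $s$. Apart from the last $N$ blocks, block $j$ then has norm at most $K^{j+1}$. A subsequence converges termwise to a $\kappa$-run of finite rate that is nonzero before $s$. Apply Lemma 10 with $n=s$. ∎

Now fix $\Sigma=\Sigma_\Gamma$ and $\kappa>1$. A *pattern* $U$ is an eventually periodic sequence of edge sets $U_t$. Write $\partial U_t$ for the set of tails of $U_t$. Write $U[s\to s']$ for the pattern that is empty before $s'$ and equals $U_{s+k}$ at time $s'+k$. The *certified* patterns are generated as follows.

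1. The empty pattern is certified, and so is the union of two certified patterns.
2. If $U$ is certified and $y$ is a tame $\lambda$-run of $\Sigma/U$ for some $\lambda<\kappa$, then $U\cup\operatorname{supp}y$ is certified.
3. If $U$ and $U'$ are certified, $s,s'\ge1$ and $\partial U'_s\subseteq\partial U_{s'}$, then $U\cup U'[s\to s']$ is certified.
4. If $U$ is certified, $s,L\ge1$ and $\partial U_s\subseteq\partial U_{s+L}$, then $U\cup\bigcup_{k\ge1}U[s\to s+kL]$ is certified.

**Lemma 12**

1. *The certified patterns can be effectively enumerated.*
2. *For every certified $U$ and every $n$, there is a $\lambda$-run of length $n$, for some $\lambda<\kappa$, with support $U_t$ at each $t<n$.*
3. *One certified pattern contains every pair $(e,t)$ that has positive flow in arbitrarily long finite $1$-runs.*

**Proof.** *Part 1.* Rules 1, 3 and 4 are effective operations on eventually periodic sequences. For rule 2, enumerate a rational $\lambda<\kappa$, a support pattern, a cutoff $k_0$, and the shape of a tame sequence. The shape consists of $s$, $L$, the number of distinct bases and the degrees. The bases, coefficients and initial terms are real unknowns.

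Conservation amounts to finitely many polynomial equations. On each residue class, every coordinate and every rule's surplus is a sum of terms $c\,k^i\rho^k$. Require the correct signs up to $k_0$. Beyond $k_0$, require each sum either to vanish identically or to have a positive leading term with two properties:

- at $k_0$, it exceeds the total absolute value of the other terms;
- the absolute ratio of each other term to it is nonincreasing from $k_0$ on.

For coordinates, the choice between these alternatives must match the support pattern.

The second property is a single inequality, $(1+1/k_0)^{i'-i}\rho'\le\rho$, when $i'>i$, and is automatic otherwise. So Tarski's procedure decides whether all the conditions can be met. They guarantee a run with the stated support, and every tame run meets them for large $k_0$.

*Part 2.* Use induction on the rules. Rule 1 adds runs, and rule 3 is a graft. At a fixed horizon, rule 4 is finitely many grafts.

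For rule 2, let $x$ be a run of length $n$ with support $U$, and add $\tau y$ for small $\tau>0$. Conservation fails only at states of $\partial U_t$, where $x$ has positive mass. Repair it forwards in time by scaling the flow of $x$ out of these states. The corrections tend to zero with $\tau$. A rule whose $G$ meets $U_t$ still holds after a slight increase in $\lambda$. For every other rule, $F$ also misses $U_t$, so only $y$ is involved.

*Part 3.* Let $U^*$ be the union of all certified patterns. Any finite part of $U^*$ lies in one certified pattern. Choose $1\le s<s'$ with $\partial U^*_s=\partial U^*_{s'}$. Rule 3, applied in both directions, gives $U^*_{s+k}=U^*_{s'+k}$ for all $k\ge0$. Now apply rule 4 to a certified pattern that agrees with $U^*$ through time $s'$. The result contains $U^*$, so $U^*$ is itself certified.

Suppose a pair $(e,t)$ as in the statement lay outside $U^*$. The given runs would restrict to runs of $\Sigma/U^*$ that are nonzero at $t$. Lemma 11 and rule 2 would then enlarge $U^*$, which is impossible. ∎

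---

**Input:** A theory $\Gamma$ and a rational $\kappa>1$.

**Output:** "$\Gamma$ is inconsistent" or "$\Gamma^\kappa$ is consistent".

**Algorithm:** Add the sentence $\Diamond true$. Alternate between two searches.

1. Test successively larger finite sets of instances of $\Gamma$ by linear programming. If one is unsatisfiable, give the first output.
2. Enumerate the certified patterns. If one contains, for every possibility instance, an edge at that instance's time which makes its proposition true, give the second output.

Figure 1: The consistency algorithm

---

**Proof of Theorem 1.** The test on each pattern in Figure 1 is finite, since patterns are eventually periodic. The first output is correct by definition. For the second, normalise the runs given by Lemma 12(2) to obtain models at every horizon.

If $\Gamma$ is inconsistent, the first search halts. Suppose it is consistent. Each possibility instance has only finitely many witnessing edges, so one of them has positive flow in arbitrarily long $1$-runs. By Lemma 12(3), the second search halts. ∎

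**Proof of Theorem 2.** Choose an integer $N\ge2/\gamma$, and put $\sigma=\min(\kappa,1+\gamma/2)$. For $u=1/N,\dots,(N-1)/N$, apply Theorem 1 with tolerance $\sigma$ to
$$\Gamma\cup\{\Diamond C,\ \ C\approx\!\succ_u\neg B\}.$$
The first output provides finitely many instances of $\Gamma$ that entail $C\Rightarrow_uB$. The second shows $f(\kappa)\ge u/\sigma\ge u-\gamma/2$. Return the least $u$ that gives the first output, or $u=1$ if there is none. Then $u-1/N$ is zero or gave the second output. Hence $u\le f(\kappa)+\gamma$.

For part 2, apply part 1 to $\Gamma^{\kappa/\sigma}$ and to $\Gamma^\kappa$, with any rational tolerance $\sigma>1$. This gives
$$f(\kappa/\sigma)\le u_1\le f(\kappa)+\gamma,\qquad f(\kappa)\le u_2\le f(\kappa\sigma)+\gamma.$$
The computed interval $[u_1-\gamma,u_2]$ contains $f(\kappa)$. At a point of continuity, its length tends to zero as $\sigma\downarrow1$ and $\gamma\downarrow0$. ∎

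## 4 EXAMPLES

### 4.1 MARKOV CHAINS

Represent the states of a rational Markov chain $M$ by exclusive and exhaustive propositions. For each positive entry, use the schema $q(0)\approx\!\succ_{M_{qq'}}q'(1)$, or a necessity if the entry is one. Each row sums to one, so these lower bounds force equality. The initial distribution is fixed in the same way.

Add the schema $true\Rightarrow_r\neg q(0)$. The theory is then consistent exactly when the probability of $q$ never exceeds $r$. That question is Positivity-hard (Akshay et al., 2015), so the same is true of Theorem 1 with $\kappa=1$.

Theorem 3 is false with $\kappa=1$. Take a three-cycle that stays in place with probability $3/4$ and advances otherwise. The probability of being at the initial state is $(1+\zeta^t+\bar\zeta^t)/3$, where $\zeta=(5+i\sqrt3)/8$. The number $\zeta/\bar\zeta$ has trace $11/7$, so it is not a root of unity. No positive power of $\zeta$ is real, and the sequence is not tame.

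### 4.2 THE LONG-LIVED EMUS

Consider the following schemas about a bird:
$$\Box(Emu(t)\leftrightarrow Emu(t+1)),\qquad\Box(Alive(t+1)\to Alive(t)),$$
$$Alive(t)\wedge Emu(t)\Rightarrow_\epsilon Alive(t+1),$$
$$Alive(t)\wedge\neg Emu(t)\approx\!\succ_\beta\neg Alive(t+1),$$
$$Alive(t)\Rightarrow_\delta\neg Emu(t).$$
Let $a_t$ and $b_t$ be the probabilities of a living emu and a living non-emu. The rules give
$$(1-\epsilon)^ta_0\le a_t\le\frac{\delta}{1-\delta}\,b_t\le\frac{\delta}{1-\delta}(1-\beta)^tb_0.$$

If $\epsilon\ge\beta$, all birds can die at rate $\beta$, and the tight error of $Alive(0)\Rightarrow\neg Emu(0)$ is $\delta$. If $\epsilon<\beta$, the tight error is zero. So the tight error can jump as the bounds vary.

In the second case a living emu remains possible at every finite horizon, but has probability zero in every infinite process. The stacked certificates of Section 3.6 cover this situation.

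A sufficiently small relative tolerance preserves $\epsilon<\beta$, and with it the conclusion. Suppose instead that each inequality $Pr(A\wedge\neg B)\le\epsilon Pr(A)$ were allowed an additive error $\gamma$. A model could then put probability $\gamma$ on living emus and the rest on dead birds. The tight error would be one, however small $\gamma$ is.

## 5 CONCLUSION

For rules that hold at every time, approximation gives a terminating procedure where the exact problem is Positivity-hard. Defaults, likelihoods, necessities and possibilities are handled by one algorithm. Its error bounds are sound, and they are tight up to a tolerance that the user chooses.

Two limitations remain. The proof of termination uses compactness and separation, and gives no bound on running time. Also, Theorem 2 concerns a conclusion about specified times. It does not compute the best single error bound for a conclusion asserted at all times.
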